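# Reinforcement Learning in a Birth and Death Process: The Minimax Regret Under a Reference Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning in birth and death MDPs whose rates are dominated by those of a given reference chain. Anselmi, Gaujal and Rebuffi used such a domination, in a queue with impatient jobs, to obtain a regret bound that is asymptotically independent of the number $S$ of states. We determine how much domination can give. For every lazy reference chain with stationary measure $m$, every non-decreasing bound $c_s$ on the mean costs, every number $A\ge2$ of actions and every horizon $T$, the minimax regret is within universal constant factors of
$$\sum_s m(s)\,c_s\,\min\Big\{T,\ \sum_{j\le s}\sqrt{D_jAT}\Big\},$$
where $D_j$ is the commute time of the reference chain between $j-1$ and $j$, and $D_0=1$. There is no logarithmic gap and no second-order term. We also show that the version of UCRL2 analyzed by these authors has linear regret, on one of their own instances, up to a time of order $S^{S-1}$.

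## 1 Introduction

In a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$, no learning algorithm can guarantee an undiscounted regret below the order $\sqrt{DSAT}$ at time $T$ [8]. This rate is now attained up to logarithmic factors, even with the span of the optimal bias in place of $D$ [16, 5]. Recent work has made the leading term variance-dependent and has reduced the lower-order terms [15]. All these bounds grow with $S$.

**Learning in Queueing Systems.** A stable queue rarely visits most of its states, so one may hope for a regret that does not grow with $S$. Anselmi, Gaujal and Rebuffi [1] made this precise for speed control in a queue with impatient jobs. There, the state under any policy is stochastically dominated by the state under a reference policy. They deduced that a variant of UCRL2 has regret $\tilde O(\sqrt{E_2AT})$, where $E_2$ is a weighted second moment of the reference stationary measure. Their bound also has a term of order $T^{1/4}$, whose coefficient is super-exponential in $S$. Upper bounds for admission control followed [2, 12].

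The authors of [1] expected a moment of the reference measure to control the regret in a much larger class of MDPs, and left this for future work. This leads to our question: *If all that is known about a birth and death MDP is a chain that dominates it, what is the smallest achievable regret?*

**Our Contribution.** We answer this question up to universal constants, for every lazy reference chain and every horizon (Theorem 4.1). The lower bound comes from one construction that makes all the relevant levels of the queue hard at once. The upper bound comes from a new optimistic algorithm. The resulting formula has three consequences.

1. It gives a necessary and sufficient condition for a regret bound $K\sqrt{AT}$ with $K$ independent of $S$, and the order of the best $K$.
2. For the reference chain of [1], it replaces their bound by one that has no second-order term, decreases with $S$, and grows with the load like $e^{\lambda/(2\mu)}$ instead of $e^{\lambda/\mu}$. Domination alone cannot give more.
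3. It gives sharp rates in heavy traffic and under power-law tails. In the latter case, a bounded second moment does not suffice for a $\sqrt T$ rate uniform in $S$.

We then show that the large second-order term of [1] reflects the behavior of their algorithm, which plays a wrong action for a super-exponential time (Theorem 4.3).

## 2 Reinforcement Learning Framework

We consider a unichain MDP $M$ with states $\mathcal S=\{0,\dots,S-1\}$ and actions $\mathcal A=\{0,\dots,A-1\}$, where $S,A\ge2$. The law of the initial state $s_1$ is part of $M$. At time $t$, the learner sees $s_t$, chooses $a_t$, and observes $s_{t+1}$ and a random cost $\hat c_t\geq 0$ with mean $c(s_t,a_t)$. Given the past, the law of $(\hat c_t,s_{t+1})$ depends only on $(s_t,a_t)$. Let $g^*(M)$ be the optimal average cost [11].

**Definition 2.1 (Regret).** The regret of a learning algorithm $\mathbb L$ at time $T$ is
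$$\mathrm{Reg}(M,\mathbb L,T):=\sum_{t=1}^T\hat c_t-Tg^*(M).$$

This is the regret of [1], written with costs instead of rewards. We write $u\lesssim v$ if $u\le Kv$ for a universal constant $K$, and $u\asymp v$ if $u\lesssim v\lesssim u$. The positive and negative parts of $v$ are $v^+,v^-\ge0$, and $\le_{st}$ is the stochastic order.

## 3 Birth and Death Processes Dominated by a Reference Chain

A *reference chain* has birth probabilities $p_s$ and death probabilities $q_s$, all positive except for $q_0=p_{S-1}=0$. We assume that it is lazy, in the sense that
$$2p_s+q_s\le1,\qquad p_s+q_{s+1}\le1. \tag{1}$$
Any birth and death chain satisfies (1) once its uniformization constant is doubled. We also fix cost bounds $0<c_0\le\dots\le c_{S-1}$.

Let $m$ be the stationary measure of the reference chain and $\bar m(j):=\sum_{s\ge j}m(s)$. Put $D_0:=1$ and
$$D_j:=\frac1{m(j)q_j}=\frac1{m(j-1)p_{j-1}}\quad(j\ge1),\qquad V_j:=\sum_{s\ge j}m(s)c_s,\qquad \Delta_j:=D_jV_j,$$
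with $V_S=\Delta_S=0$. For $j\ge1$, $D_j$ is the mean commute time between $j-1$ and $j$, and $\Delta_j$ is the mean cost of going down from $j$ to $j-1$. Since $c_s$ is non-decreasing,
$$\bar m(j)c_j\le V_j,\qquad \bar m(j)V_0\le V_j. \tag{2}$$

**Definition 3.1.** The class $\mathcal B$ consists of the MDPs that move from $s$ to $s+1$ with probability $p(s,a)$, move to $s-1$ with probability $q(s,a)$, and otherwise stay at $s$, where $q(0,a)=0$ and
$$p(s,a)\le p_s,\qquad q(s,a)\ge q_s,\qquad c(s,a)\le c_s,\qquad \hat c_t\in[0,\Delta_{s_t}],\qquad s_1\le_{st}m .$$
The learner knows $(p_s,q_s,c_s)_s$. The minimax regret is
$$R^*(T):=\inf_{\mathbb L}\sup_{M\in\mathcal B}\mathbb E[\mathrm{Reg}(M,\mathbb L,T)].$$

Since $\Delta_s\ge c_s$, the choice $c_s\equiv1$ covers the usual costs in $[0,1]$. The wider range $[0,\Delta_s]$ allows rare large costs, such as the deadline penalty of [1].

The queue of [1] has birth probabilities $\lambda(1-\frac s{S-1})/U$ and, for $s\geq1$, death probabilities $(s\mu+a)/U$, where $U$ is a uniformization constant. Its cost is $w(a)/U$, plus $C$ with probability $s\mu/U$. If $0\le w\le w_{\max}$, it belongs to $\mathcal B$ for
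$$p_s=\frac\lambda U\Big(1-\frac s{S-1}\Big),\qquad q_s=\frac{s\mu}U,\qquad c_s=\frac{w_{\max}+C\mu s}U . \tag{3}$$
So does every such queue with parameters $\lambda'\le\lambda$, $\mu'\ge\mu$ and $C'\mu'\le C\mu$. The costs are in range because $\Delta_s\ge c_s/q_s\ge w_{\max}/U+C$ for $s\ge1$.

### 3.1 Properties of $\mathcal B$

Let $N(s,a)$ be the *expected* number of plays of $(s,a)$ up to time $T$, and $N(s):=\sum_aN(s,a)$. The expected numbers of crossings between $j-1$ and $j$ are
$$F_j^\uparrow:=\sum_aN(j-1,a)p(j-1,a),\qquad F_j^\downarrow:=\sum_aN(j,a)q(j,a).$$
Upward and downward crossings alternate, so
$$F_j^\downarrow-F_j^\uparrow=\mathbb P(s_1\ge j)-\mathbb P(s_{T+1}\ge j)\in[-1,1]. \tag{4}$$

**Lemma 3.2.** For every $M\in\mathcal B$ and every algorithm:

(a) $s_t\le_{st}m$ for all $t$;

(b) from any initial state, $N(s)\le m(s)\big(T/m(\{0,\dots,s\})+\sum_{j=1}^sD_j\big)$.

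Call $(p(s),q(s),c(s))_s$ an *admissible chain* if $0\le p(s)\le p_s$, $q(s)\ge q_s$, $q(0)=0$ and $0\le c(s)\le c_s$. We do not require $p(s)+q(s)\le1$. Its stationary measure $\nu$ is defined by detailed balance, and its gain is $\sum_s\nu(s)c(s)$. We call $p(j-1)$, $q(j)$ and $c(j)$ the parameters of *level* $j$.

**Lemma 3.3.** (a) For an admissible chain, $\nu\le_{st}m$, and the equations
$$g=c(s)+p(s)y(s+1)-q(s)y(s),\qquad s\in\mathcal S, \tag{5}$$
have a unique solution $(g,y(1),\dots,y(S-1))$. Here $g\in[0,V_0]$ is the gain, and the bias variations $y$ satisfy $|y(j)|\le\Delta_j$ and
$$q(j)y(j)=\sum_{s\ge j}\big(c(s)-g\big)\prod_{i=j+1}^s\frac{p(i-1)}{q(i)}. \tag{6}$$

(b) Suppose that two admissible chains differ in one parameter, of level $j$, and that the smaller value is at least $1-\xi$ times the larger, with $\xi\in[0,1]$. Then their gains differ by at most $\xi V_j$.

Both lemmas are proved in Appendix C.1.

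### 3.2 An Optimistic Algorithm for $\mathcal B$

Fix the horizon $T$ and define
$$\varepsilon_j:=\sqrt{AD_j/T},\qquad L:=\max\Big\{l\in\mathcal S:\ \sum_{j=1}^l\varepsilon_j\le1\Big\}.$$
Since $A\geq2$,
$$\sum_{j=1}^LD_j=\frac TA\sum_{j=1}^L\varepsilon_j^2\le \frac T2. \tag{7}$$

The algorithm estimates the parameters of levels $j\le L$. They are $p(j-1,a)\in[0,p_{j-1}]$ and $q(j,a)\in[q_j,1]$ for $j\geq1$, and $c(j,a)/\Delta_j\in[0,c_j/\Delta_j]$ for $j\geq0$. Each is the mean $x$ of a $[0,1]$-valued observation made when its state-action pair is played. If $X_n$ is the sum of the first $n$ observations, let
$$I_n:=\big\{x'\in[0,1]:\ |X_n-nx'|\le\varepsilon_j^{-1/2}(1+nx')^{1/4}\big\}. \tag{8}$$
After $n$ plays, $\overline x$ and $\underline x$ are the projections of $\min_{k\le n}\max I_k$ and $\max_{k\le n}\min I_k$ on the known range of $x$. Thus $\overline x$ can only decrease and $\underline x$ can only increase. They are allowed to cross. For costs, $\underline c$ denotes the lower estimate multiplied back by $\Delta_j$.

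For $s\le L$ and a vector $y$ with $y(0)=y(L+1)=0$, set
$$Q_t(s,a;y):=\underline c+\underline p\,y(s+1)^+-\overline p\,y(s+1)^--\overline q\,y(s)^++\underline q\,y(s)^-,$$
using the estimates for $(s,a)$ available before step $t$.

> **Algorithm 1.** At each time $t$, compute the solution $(g_t,y_t)$ of
> $$g_t=\min_aQ_t(s,a;y_t),\qquad 0\le s\le L. \tag{9}$$
> If $s_t\le L$, play an action that attains the minimum at $s_t$. Otherwise, play any action.

System (9) reduces to one monotone scalar equation (Lemma C.1), by the usual recursion for skip-free MDPs [13]. Confidence widths tuned to the horizon come from MOSS [3]. Learning only below a threshold appears in [9].

## 4 Minimax Regret on $\mathcal B$

### 4.1 Main Results

Define
$$\Phi(T):=\sum_{s\in\mathcal S}m(s)\,c_s\min\Big\{T,\ \sum_{j=0}^s\sqrt{D_jAT}\Big\}.$$

**Theorem 4.1.** There is a universal constant $K$ such that, for every reference chain satisfying (1), all cost bounds, all $A\ge2$ and all $T\ge1$,
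$$\frac{\Phi(T)}{33000}\le R^*(T)\le K\,\Phi(T).$$
Algorithm 1, restarted with horizons $1,2,4,\dots$, attains the upper bound for all $T$ simultaneously.

The instances in the lower bound have costs in $[0,c_s]$, so the theorem also holds under that restriction. Now let
$$\Lambda:=\sum_jV_j\sqrt{D_j}=V_0+\sum_{j\ge1}\Delta_j\sqrt{m(j)q_j}.$$
Then $\Phi(T)\le\Lambda\sqrt{AT}$, with equality for large $T$. Hence a family of reference chains admits a regret bound $K'\sqrt{AT}$ with a common $K'$ if and only if $\Lambda$ is bounded over the family.

**Corollary 4.2.**

(a) *Impatient jobs.* For (3), with $\rho:=\lambda/\mu\ge1$, $S-1\ge\rho^2$ and $U\ge\lambda+(S-1)\mu$,
$$R^*(T)\asymp(w_{\max}+C\lambda)\min\Big\{\frac TU,\ \sqrt{\frac{e^{\rho}AT}{\lambda U}}\Big\}.$$

(b) *Heavy traffic.* For $q_s=1/3$, $p_s=\rho/3$ and $c_s=1$, with $\rho\in[1/2,1)$ and $S\ge1/(1-\rho)$,
$$R^*(T)\asymp\min\{T,\ (1-\rho)^{-3/2}\sqrt{AT}\}.$$

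(c) *Power-law tails.* Let $q_s=1/3$, $m(s)\propto(s+1)^{-\alpha}$ and $c_s=1$. For $T\ge2A$ and $S\ge(T/A)^{1/(\alpha+2)}$, up to factors depending only on $\alpha$, $R^*(T)$ equals
$$\sqrt{AT}\ \ \text{ if }\alpha>4,\qquad \sqrt{AT}\log(T/A)\ \ \text{ if }\alpha=4,\qquad A^{\frac{\alpha-1}{\alpha+2}}\,T^{\frac3{\alpha+2}}\ \ \text{ if }1<\alpha<4 .$$

Our second theorem concerns the variant of UCRL2 in [1], recalled in Appendix B. Let $M_S$ be their queue, initially empty, with $\lambda=\mu=C=1$, speeds $a\in\{0,1\}$, $w(a)=1+a/6$ and $U=S+1$.

**Theorem 4.3.** There is a universal constant $K$ such that, for all $S\ge3$ and $1\le T\le S^{S-1}/12$,
$$\mathbb E[\mathrm{Reg}(M_S,\mathrm{UCRL2},T)]\ge\frac T{72(S+1)}-KS^2\log(4T).$$

Every algorithm has expected regret at most $13T/(6(S+1))$ on $M_S$. So, from a polynomial time until time $S^{S-1}/12$, UCRL2 is within a constant factor of the worst possible. On the same instance, Algorithm 1 has expected regret $O(\sqrt{T/S})$ at all times.

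### 4.2 Comparison with Other Bounds

For $\rho\ge1$, the leading term in [1] is of order $r_{\max}\,\rho\, e^{\rho}\sqrt{AT\log(AT)}$, where $r_{\max}=C+w_{\max}/\mu$. Corollary 4.2(a) gives $O(r_{\max}e^{\rho/2}\sqrt{\rho AT/S})$, with no other term. By Theorem 4.3, a bound $K_1\sqrt{T\log (4T)}+K_2T^{1/4}\log^2(4T)$ for their algorithm, with $K_1$ polynomial in $S$, requires $K_2\ge S^{(3/4-o(1))S}$.

The best general bounds are $\tilde O(\sqrt{\mathrm{sp}(h^*)SAT})$ for large $T$ [5] and $\tilde O(\sqrt{SA\,\mathrm{Var}}+\mathrm{sp}(h^*)SA)$ for sparse kernels with known bias span $\mathrm{sp}(h^*)$ [15], where Var is a cumulative variance. Both become vacuous as $S\to\infty$ with $T$ fixed. Local diameters appear in [6], but without the stationary weights that make them harmless here.

The closest matching bounds are those of Lu and Chen [10]. Under a geometric drift condition on a countable state space, they determine up to logarithms the number of simulator calls needed to learn a stable near-optimal policy. Their hard instances use direct jumps to remote states. Theorem 4.1 concerns the regret along one trajectory with nearest-neighbor moves, and it is sharp for each reference chain separately. Logarithmic gaps have been closed for bandits [3] and for episodic MDPs [14].

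Two limits of the comparison with [1] should be stated. First, the lower bound of Theorem 4.1 is for $\mathcal B$. A learner that exploits the parametric form of their queue may do better on that subclass. Second, Algorithm 1 is given the reference chain, whereas UCRL2 is not. This knowledge cannot be dropped from Theorem 4.1, by an argument in the spirit of [7, 15].

**Proposition 4.4.** For every $T\ge8$, there are two reference chains with $S=A=2$ and $c_s\equiv1$ such that every algorithm has worst-case expected regret $\gtrsim T^{1/6}\Phi(T)$ on at least one of the two classes.

### 4.3 Sketch of the Proof

The reference chain crosses between $j-1$ and $j$ about $T/D_j$ times, and these crossings are shared among $A$ actions. The parameters of level $j$ can therefore be learned to relative accuracy about $\varepsilon_j$. By Lemma 3.3(b), such an error costs up to $\varepsilon_jV_j$ per step. Summing over $j\le L$ and giving up on the states above $L$ yields the order of $\Phi(T)/T$.

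For the lower bound, we slow down the births at state $0$ until that state holds at least half of the mass. The bias variation at every level $j$ then reaches its largest possible order $\Delta_j$, while $D_j$ at most doubles. We hide one slightly better action at each level. The relative perturbations have a bounded sum, so no algorithm can change the visit counts by more than a constant factor.

For the upper bound, the inequality $|y_t(j)|\le\Delta_j$ suffices above the median of $m$. Below the median, an MDP in $\mathcal B$ may cross an edge far more often than the reference chain does. There we bound $y_t(j)$ by travel costs in the true MDP, which are small when crossings are frequent. This is a local form of the diameter argument of [8]. Finally, the monotonicity of the estimates lets us update the policy at every step, at a total price of order $\sum_{j\le L}\Delta_j$.

## 5 Conclusions

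For dominated birth and death processes, the minimax regret is a stationary average of truncated sums of square roots of local commute times. This determines when the dependence on the state space can be removed and what replaces it. We have not optimized the constants, and our bounds are in expectation. The proofs rely on the product form of the stationary measure, and we do not know whether a similar formula holds for queueing networks.

---

Appendix A proves Theorem 4.1 and Appendix B proves Theorem 4.3. Appendix C contains the technical lemmas and the remaining proofs.

## A Proof of Theorem 4.1

### A.1 Lower bound

We hide good actions as in [4, 8], here with one per level. For two laws $P,P'$ and a random variable $X$, we use
$$|\mathbb E_PX-\mathbb E_{P'}X|\le\sqrt{2\,(\mathbb E_PX^2+\mathbb E_{P'}X^2)\,\mathrm{KL}(P\|P')}. \tag{10}$$
To obtain (10), factor $dP-dP'=(\sqrt{dP}+\sqrt{dP'})(\sqrt{dP}-\sqrt{dP'})$, apply Cauchy–Schwarz, and use $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. Fix any algorithm.

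#### A.1.1 The hard instances

Define the *thinned chain* by $p'_0:=m(0)p_0$ and $p'_s:=p_s$ for $s\ge1$, with death probabilities $q_s$. It satisfies (1). With $Z:=2-m(0)\in[1,2]$, its stationary measure is
$$m'(0)=1/Z\ge1/2,\qquad m'(s)=m(s)/Z\quad(s\ge1).$$
Its commute times are $ZD_j$, and $m'\le_{st}m$.

Let $L':=\min\{L+1,S-1\}$, $\hat\varepsilon_j:=\min\{1,\varepsilon_j\}$ and $\delta_j:=\hat\varepsilon_j/250$. Then $\sum_{j=1}^{L'}\delta_j\le2/250$, so $\prod_{j=1}^{L'}(1-\delta_j)\ge1/2$.

For $\sigma\in(\mathcal A\cup\{\varnothing\})^{L'}$, the MDP $M_\sigma$ has birth probabilities
$$p(j-1,a)=p'_{j-1}\big(1-\delta_j\mathbf 1\{a=\sigma_j\}\big),\qquad1\le j\le L'.$$
Its other birth and death probabilities are those of the thinned chain. Its costs are deterministic, equal to $0$ at state $0$ and to $c_s$ at $s\ge1$. Its initial law is $m'$. Then $M_\sigma\in\mathcal B$, and Lemmas 3.2 and 3.3 also apply with the thinned chain as reference.

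#### A.1.2 Number of visits

Let $\mathcal N_s$ be the random number of visits to $s\le L$ up to time $T$, and $n_s:=Tm'(s)$. We claim that in every $M_\sigma$,
$$n_s/2\le\mathbb E\mathcal N_s\le3n_s,\qquad\mathbb E\mathcal N_s^2\le18n_s^2. \tag{11}$$

By Lemma 3.2(a), $s_t\le_{st}m'$. Hence $N(0)\ge n_0$ and, by (4), $F_j^\downarrow\ge F_j^\uparrow$. This gives $q_jN(j)\ge(1-\delta_j)p'_{j-1}N(j-1)$ for $j\le L$, and the lower bound follows by induction.

Lemma 3.2(b) and (7) give $N(s)\le m'(s)(2T+T)$, from any initial state. Finally,
$$\mathcal N_s^2\le2\sum_{t\le T}\mathbf 1\{s_t=s\}\sum_{t'=t}^T\mathbf 1\{s_{t'}=s\}.$$
Conditioning on the history at time $t$ bounds the expectation by $2(3n_s)^2$.

#### A.1.3 Cost of a wrong action

Let $\sigma\in\mathcal A^{L'}$. Let $\nu$ and $(g,y)$ correspond to the policy that plays $\sigma_j$ at state $j-1$ in $M_\sigma$. We have $\nu(0)\ge1/2$, and the costs vanish at $0$ and are non-decreasing. So, for each $j\ge1$, $g$ is at most half the $\nu$-average of the cost over $\{s\ge j\}$. By (6),
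$$q_jy(j)\ge\frac12\sum_{s\ge j}\frac{\nu(s)}{\nu(j)}c_s\ge\frac14\sum_{s\ge j}\frac{m(s)}{m(j)}c_s,\qquad\text{that is,}\qquad y(j)\ge\frac{\Delta_j}4 .$$

Put $h(s):=\sum_{j=1}^sy(j)$ and $B_{j,a}:=\#\{t\le T:s_t=j-1,\ a_t\ne a\}$. Equation (5) gives
$$\mathbb E\sum_{t\le T}(\hat c_t-g)=\mathbb E[h(s_1)-h(s_{T+1})]+\sum_{j=1}^{L'}\delta_jp'_{j-1}y(j)\,\mathbb EB_{j,\sigma_j}.$$
The first term on the right is non-negative, because $h$ is increasing and $s_{T+1}\le_{st}s_1$. Since $g^*\le g$,
$$\mathbb E[\mathrm{Reg}(M_\sigma,\mathbb L,T)]\ge\frac14\sum_{j=1}^{L'}\delta_jp'_{j-1}\Delta_j\,\mathbb EB_{j,\sigma_j}. \tag{12}$$

#### A.1.4 Number of wrong actions

Fix $j$ and all coordinates of $\sigma$ except $\sigma_j$. Let $P_a$ be the law of the history when $\sigma_j=a\in\mathcal A\cup\{\varnothing\}$. Write $p=p'_{j-1}$, $\delta=\delta_j$ and $n=n_{j-1}$, so that $pn=T/(ZD_j)$.

The models behind $P_\varnothing$ and $P_a$ differ only at $(j-1,a)$. By (1), the holding probability there is at least $p$. Bounding the divergence of one transition by its $\chi^2$-divergence gives at most $\delta^2p/(1-\delta)+\delta^2p\le3\delta^2p$. By the chain rule and (11),
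$$\frac1A\sum_{a\in\mathcal A}\mathrm{KL}(P_\varnothing\|P_a)\le\frac{9\delta^2pn}A\le\frac{9\delta^2}{\varepsilon_j^2}\le\Big(\frac3{250}\Big)^2 .$$
Also $\frac1A\sum_aB_{j,a}=(1-\frac1A)\mathcal N_{j-1}\geq\frac12\mathcal N_{j-1}$. By (10), (11) and Jensen's inequality,
$$\frac1A\sum_{a\in\mathcal A}\mathbb E_{P_a}B_{j,a}\ge\frac n4-\sqrt{72}\,n\cdot\frac3{250}\ge\frac n8 .$$
Averaging (12) over $\sigma\in\mathcal A^{L'}$ now yields
$$R^*(T)\ge\frac T{64}\sum_{j=1}^{L'}\delta_jV_j=\frac T{16000}\sum_{j=1}^{L'}\hat\varepsilon_jV_j. \tag{13}$$

#### A.1.5 Level zero and conclusion

Start at $0$ and take $p(0,\cdot)=0$, which gives a bandit problem. Let the costs be $c_0$ times Bernoulli variables of mean $1/2$, except for one uniformly chosen action of mean $1/2-\eta$, where $\eta=\hat\varepsilon_0/20$. The divergence of one observation is at most $5\eta^2$. By (10), as above, the average number of wrong actions is at least $T/2-2T\sqrt{5\eta^2T/A}\ge T/4$. So $R^*(T)\ge T\hat\varepsilon_0c_0/80$.

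If $L<S-1$, then $\sum_{j=1}^{L'}\hat\varepsilon_j\ge1$. Hence, in all cases, $\min\{1,\sum_{j=0}^s\varepsilon_j\}\le\sum_{j=0}^{\min\{s,L'\}}\hat\varepsilon_j$. Using $V_0\le c_0+V_1$, $\hat\varepsilon_0\le\hat\varepsilon_1$ and (13),
$$\Phi(T)\le T\sum_{j=0}^{L'}\hat\varepsilon_jV_j\le T\hat\varepsilon_0c_0+2T\sum_{j=1}^{L'}\hat\varepsilon_jV_j\le33000\,R^*(T).\qquad\square$$

### A.2 Upper bound

We show that Algorithm 1 with horizon $T$ has expected regret $\lesssim\Phi(T)$ at every time $T'\le T$. This also proves the claim about restarts. Indeed, each run starts from a law $\le_{st}m$, and $\Phi(2^k)\le\sqrt{2^k/T}\,\Phi(T)$ for $2^k\le T$.

If $T<A$, the expected regret is at most $TV_0=\Phi(T)$ by Lemma 3.2(a). So assume $T\ge A$, which gives $\varepsilon_j\le1$ for $0\le j\le L$. Set
$$\Psi:=T\sum_{j=0}^L\varepsilon_jV_j+TV_{L+1}.$$
By the definition of $L$, the first term is at most $2\Phi(T)$ and the second is at most $\Phi(T)$. It suffices to bound the regret by a multiple of $\Psi$. From (7) and $D_j\le T\varepsilon_j$,
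$$\sum_{j=1}^L\Delta_j\le\min\{\Psi,\ TV_0\}. \tag{14}$$

We draw in advance an infinite i.i.d. sequence of outcomes for each state-action pair. Lemma C.2 attaches random variables $\xi$ and $(e_n)$ to each estimated parameter $x$. Projection on the known range moves an estimate towards $x$ without passing it. So, after $n$ plays,
$$\overline x\ge(1-\xi)x,\qquad(1-\xi)\underline x\le x,\qquad\overline x-x\le e_n,\qquad x-\underline x\le e_n. \tag{15}$$

#### A.2.1 Local bounds on the optimistic bias

Let $J$ be the smaller of $L$ and the median $\min\{j:m(\{0,\dots,j\})\ge1/2\}$. Since $\bar m(J)\ge1/2$, (2) gives
$$V_j\ge V_0/2\quad\text{and}\quad c_j\le2V_0\qquad(j\le J). \tag{16}$$
If $J<L$, then Lemma 3.2(b) and (7) give, from any initial state,
$$N(s)\le3Tm(s)\qquad(J\le s\le L). \tag{17}$$

We define deterministic numbers $H_j$ that depend on the true MDP. Put $H_0=H_{L+1}=0$, and $H_j=\Delta_j$ for $J<j\le L$. For $1\le j\le J$, put $H_j=2\max\{z_j,u_j\}$, where $z_0=0$ and
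$$z_{s+1}=\min\Big\{\Delta_{s+1},\ \min_a\frac{c_s+q(s,a)z_s}{p(s,a)}\Big\}\qquad(0\le s<J),$$
$$u_J=\min_a\frac{c_J+p_JH_{J+1}}{q(J,a)},\qquad u_s=\min_a\frac{c_s+p(s,a)u_{s+1}}{q(s,a)}\qquad(1\le s<J).$$
Division by zero gives $+\infty$, and there is nothing to define if $J=0$. The identity $q_s\Delta_s=c_s+p_s\Delta_{s+1}$ shows that $u_s\le\Delta_s$. Hence $0<H_j\le2\Delta_j$ for $1\le j\le L$.

Let $\tau$ be the first time $t\le T'$ at which $|y_t(j)|>H_j$ for some $j$, with $\tau=T'+1$ if there is none.

**Lemma A.1.** (a) $(F_j^\uparrow+F_j^\downarrow)H_j\lesssim TV_j$ for $1\le j\le L$.

(b) $\mathbb P(\tau\le T')\lesssim\sum_{j=1}^J\varepsilon_j$.

*Proof.* (a) By (4) and $\Delta_j\le TV_j$, either flow may be replaced by the other. For $j>J$, (17) gives $F_j^\uparrow\le3T/D_j$, which suffices.

For $j\le J$, multiply the inequalities implied by the definitions of $z$ and $u$ by $N(s,a)$, sum over $a$, and use (4) and (17). For $s<J$, this gives
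$$F_{s+1}^\uparrow z_{s+1}\le c_sN(s)+(F_s^\uparrow+1)z_s,\qquad F_s^\downarrow u_s\le c_sN(s)+(F_{s+1}^\downarrow+1)u_{s+1},$$
where the second inequality is for $s\geq1$. At $J$ it gives $F_J^\downarrow u_J\le c_JN(J)+3TV_0$. We iterate these inequalities, using $\sum_sc_sN(s)\le TV_0$ and (14). The result is $F_j^\uparrow z_j\le2TV_0$ and $F_j^\downarrow u_j\le5TV_0$. We conclude by (16).

(b) By Lemma C.1, $|y_t(j)|\le\Delta_j$ always, so only $j\le J$ matters. Write $y=y_t$. For every action, $Q_t(s,a;y)\ge g_t\ge0$. Considering the signs of $y(s+1)$ and $y(s)$, we get
$$\overline p\,y(s+1)^-\le c_s+\underline q\,y(s)^-,\qquad\overline q\,y(s)^+\le c_s+\underline p\,y(s+1)^+ .$$
Let $\xi^p,\xi^q$ be attached to $p(s,a),q(s,a)$, with $\xi^q=0$ at $s=0$, and let $\theta=(1-\xi^p)(1-\xi^q)$. By (15), for $s<J$,
$$\theta\,p(s,a)\,y(s+1)^-\le c_s+q(s,a)\,y(s)^-,\qquad\theta\,q(s,a)\,y(s)^+\le c_s+p(s,a)\,y(s+1)^+ .$$
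At $s=J$, we use instead $(1-\xi^q)\,q(J,a)\,y(J)^+\le c_J+p_JH_{J+1}$.

Apply these inequalities with fixed minimizing actions in the definitions of $z$ and $u$. Let $\Xi$ be the sum of all the $\xi$'s that occur. Upward induction gives $(1-\Xi)\,y(j)^-\le z_j$, and downward induction gives $(1-\Xi)\,y(j)^+\le u_j$, at all times. So $\tau\le T'$ forces $\Xi>1/2$.

The parameters in $\Xi$ form a deterministic list, with at most four at each level $1,\dots,J$. Lemma C.2(a) and Markov's inequality finish the proof. $\square$

#### A.2.2 Decomposition of the regret

Let $\mathcal T:=\{t<\tau:s_t\le L\}$ and $h_t(s):=\sum_{j=1}^{\min\{s,L\}}y_t(j)$. For $t\in\mathcal T$ and $(s,a)=(s_t,a_t)$, define
$$\mathrm{err}_t:=c(s,a)+p(s,a)y_t(s+1)-q(s,a)y_t(s)-g_t .$$
If $s_t>L$, then $h_t(s_{t+1})=h_t(s_t)$. As $g^*\ge0$, the expected regret at time $T'$ is at most the sum of
$$R_{\rm high}:=\mathbb E\sum_{t\le T}c_{s_t}\mathbf 1\{s_t>L\},\qquad R_{\rm out}:=\mathbb E\sum_{t=\tau}^{T'}c_{s_t}\mathbf 1\{s_t\le L\},$$
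$$R_{\rm bias}:=\mathbb E\sum_{t<\tau}\big(h_t(s_t)-h_t(s_{t+1})\big),\qquad R_{\rm gain}:=\mathbb E\sum_{t\in\mathcal T}(g_t-g^*),\qquad R_{\rm est}:=\mathbb E\sum_{t\in\mathcal T}\mathrm{err}_t .$$

#### A.2.3 Bounds on $R_{\rm high}$, $R_{\rm out}$ and $R_{\rm bias}$

Lemma 3.2(a) gives $R_{\rm high}\le TV_{L+1}\le\Psi$.

Conditionally on the history at time $\tau\le T'$, the sum in $R_{\rm out}$ has mean at most $2TV_0+3TV_0$, by (16) and (17). So Lemma A.1(b) and (16) give $R_{\rm out}\lesssim\Psi$.

For $\tau\geq2$, the sum in $R_{\rm bias}$ equals
$$h_1(s_1)-h_{\tau-1}(s_\tau)+\sum_{t=2}^{\tau-1}(h_t-h_{t-1})(s_t).$$
By Lemma C.1 and (14), this is at most $5\sum_{j=1}^L\Delta_j\le5\Psi$.

#### A.2.4 Bound on $R_{\rm gain}$

Fix an optimal policy $\pi^*$ and a time $t$. In $Q_t(s,\pi^*(s);y_t)$, each parameter $x$ is represented by one estimate, $\overline x$ or $\underline x$, according to the signs of $y_t$. Replace this estimate by $\min\{\overline x,x\}$ or $\max\{\underline x,x\}$, respectively. This can only increase $Q_t$. Set the birth probability at $L$ to zero and keep the true parameters above $L$. We obtain an admissible chain $(p^\circ,q^\circ,c^\circ)$ with
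$$g_t\le c^\circ(s)+p^\circ(s)y_t(s+1)-q^\circ(s)y_t(s)\qquad(s\le L).$$
Averaging under its stationary measure shows that $g_t$ is at most its gain.

We pass from this chain to the true chain of $\pi^*$ one parameter at a time. By (15) and Lemma 3.3(b), used with $\xi=1$ for the birth probability at $L$,
$$g_t-g^*\le V_{L+1}+\sum_x\xi_xV_{\mathrm{level}(x)} .$$
The sum is over the estimated parameters of $\pi^*$, of which there are at most three per level. It does not depend on $t$. Lemma C.2(a) gives $R_{\rm gain}\lesssim\Psi$.

#### A.2.5 Bound on $R_{\rm est}$

Let $t\in\mathcal T$ and $(s,a)=(s_t,a_t)$, and let $n$ be the number of earlier plays of this pair. Since $g_t=Q_t(s,a;y_t)$, $\mathrm{err}_t$ is the sum of a cost term, a death term and a birth term. By (15), they are at most $\Delta_se_n^c$, $H_se_n^q$ and $H_{s+1}e_n^p$, respectively. The death term is absent at $s=0$ and the birth term is absent at $s=L$.

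The birth term is also at most $p_sH_{s+1}$. Moreover, since $g_t\ge0$,
$$\mathrm{err}_t\le G(s,a):=c_s+p(s,a)H_{s+1}+q(s,a)H_s .$$
Set $G'(s,a):=G(s,a)$ for $s<J$, and $G'(s,a):=p_sH_{s+1}$ for $J\le s<L$. Then
$$\mathrm{err}_t\le\min\{G,\Delta_se_n^c\}+\min\{G,H_se_n^q\}+\min\{G',H_{s+1}e_n^p\}. \tag{18}$$
We have $c_sN(s)\le Tc_s\bar m(s)\le TV_s$. With Lemma A.1(a), (16) and (17), this gives
$$\sum_aN(s,a)G(s,a)\lesssim TV_s,\qquad\sum_aN(s,a)G'(s,a)\lesssim TV_{s+1}. \tag{19}$$

Each term of (18) has the form $B\min\{\kappa,e_n\}$ for a parameter $x$ of some level $j$. Here $B\le2\Delta_j$ and $\kappa\ge x$ are deterministic, and $B\kappa$ is $G(s,a)$ or $G'(s,a)$. Each $n$ occurs at most once for a given pair. By Lemma C.2(b), the expected sum of this term over the plays of $(s,a)$ is therefore
$$\lesssim\varepsilon_jB\kappa\,N(s,a)+\Delta_j/\varepsilon_j .$$
By (19), the sum over $a$ is $\lesssim T\varepsilon_jV_j+A\Delta_j/\varepsilon_j=2T\varepsilon_jV_j$. Summing over the levels gives $R_{\rm est}\lesssim\Psi$. All five terms are thus $\lesssim\Psi\le3\Phi(T)$. $\square$

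## B Proof of Theorem 4.3

### B.1 The algorithm

In $M_S$, the rewards of [1] are $r_{\max}-\hat c_t$, with $r_{\max}=13/6$. Episode $k$ starts at time $t_k$. For a pair played $n$ times so far, the confidence radii around the empirical reward and transition law are
$$r_{\max}\sqrt{\frac{2\log(4t_k)}{\max\{1,n\}}}\qquad\text{and}\qquad\sqrt{\frac{8\log(4t_k)}{\max\{1,n\}}}\quad\text{(in }\ell_1\text{)}.$$
Transitions from $s$ are restricted to $\{s-1,s,s+1\}$. Extended value iteration computes iterates $v_i$ until the span of $v_{i+1}-v_i$ is below $r_{\max}/\sqrt{t_k}$. The policy greedy for $v_i$ is then played. The episode ends when the current pair has already been played $\max\{1,n\}$ times in it.

We use two published facts. The confidence set at time $t>1$ misses the true MDP with probability at most $S/(2t^3)$ [1, Lemma B.1]. For $T\ge SA$, there are at most $SA\log_2(8T/(SA))$ episodes [8, Appendix C.2].

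### B.2 Optimism selects speed zero

Let $\eta:=1/(100U)$ and $n_0:=\lceil40\eta^{-2}\log(4T)\rceil$. Call a pair *known* if it was played at least $n_0$ times before the current episode.

**Lemma B.1.** Suppose that, at the start of an episode:

1. state $S-1$ has never been visited;
2. the pair $(1,1)$ is known;
3. the confidence set contains $M_S$;
4. the pair $(0,a_0)$ chosen at state $0$ is known.

Then the policy plays speed $0$ at state $1$.

*Proof.* Put $d(s):=v_i(s)-v_i(s-1)$. Let $W(s,a)$ be the maximum of $\tilde r+\tilde p\,d(s+1)-\tilde q\,d(s)$ over the confidence set of $(s,a)$. Since $t_k\ge n_0$, the numbers $\max_aW(s,a)=v_{i+1}(s)-v_i(s)$ differ by at most $\eta$. The unvisited state $S-1$ can be made absorbing with reward $r_{\max}$, so they are all at least $r_{\max}-\eta$.

For a known pair, each of $\tilde r,\tilde p,\tilde q$ is within $\eta$ of its true value. At state $0$, this gives $\tilde p\,d(1)\ge1/U-2\eta$ with $\tilde p\le1/U+\eta$. Hence $d(1)\ge1/2$.

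Suppose that speed $1$ is chosen at state $1$. Then $|W(1,1)-W(0,a_0)|\le\eta$. The true rewards of these two pairs differ by at most $7/(6U)$, and $p(0,a_0)=1/U$, $q(1,1)=2/U$, $p(1,1)\ge1/(2U)$. Therefore
$$0.49\,|d(2)|\le1.2+3.02\,d(1),$$
so $|d(2)|\le12\,d(1)$. Bounding $W(1,0)$ from below by its value at the true parameters,
$$W(1,1)-W(1,0)\le-\frac{d(1)}U+\eta\big(1+|d(2)|+d(1)\big)\le-0.85\,\frac{d(1)}U<0 .$$
This contradicts the choice of speed $1$. $\square$

### B.3 Counting the mistakes

The reference measure of (3) is binomial with parameters $S-1$ and $1/S$. Its mean is below $1$, and $m(S-1)=S^{-(S-1)}$. Assume first that $T\ge2S$. We bound the expected number of plays of $(1,1)$ according to the first condition of Lemma B.1 that fails.

1. State $S-1$ is visited by time $T$ with probability at most $Tm(S-1)\le1/12$. This accounts for at most $T/12$ plays.
2. By the stopping rule, there are at most $2n_0$ plays in episodes where $(1,1)$ is not known.
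3. An episode starting at time $t$ has at most $t$ plays of $(1,1)$. Failures of the confidence set account for at most $\sum_tS/(2t^2)\le S$ plays.
4. Episodes in which $(0,a_0)$ is not known contain at most $4n_0$ steps at state $0$ in total. In these episodes, each move from $1$ to $0$ is followed by such a step, or is the last step of an episode or of the horizon. So there are $O(n_0)$ such moves. A play of $(1,1)$ produces one with probability $2/U$, which accounts for $O(Un_0)$ plays in expectation.

Thus $N(1,1)\le T/12+O(S^3\log(4T))$, and this is trivial for $T<2S$.

By Lemma 3.2(a) and Markov's inequality, $N(0)+N(1)\ge T/2$. By (4), $N(0)\le2N(1)+U$. Hence $N(1)\ge T/6-U$, and
$$N(1,0)\ge T/12-O(S^3\log(4T)).$$

Let $(g^*,y)$ solve the optimality equation $g^*=\min_a\{c(s,a)+p(s,a)y(s+1)-q(s,a)y(s)\}$ [11, Section 8.4]. At state $0$, it reads $Ug^*=1+y(1)$. Every policy has $\nu(1)\ge\nu(0)/2$, so $\nu(0)\le2/3$ and $Ug^*\ge4/3$. Therefore $y(1)\ge1/3$. At state $1$, speed $0$ thus exceeds the minimum by $(y(1)-1/6)/U\ge1/(6U)$.

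Finally, $|y(j)|\le\Delta_j\le12$ by Lemma 3.3 and (20) below, and $\mathbb Es_{T+1}\le1$. Summing the optimality equation along the trajectory gives
$$\mathbb E[\mathrm{Reg}(M_S,\mathrm{UCRL2},T)]\ge\frac{N(1,0)}{6U}-12\ge\frac T{72U}-O(S^2\log(4T)).\qquad\square$$

## C Technical Lemmas

### C.1 Domination and bias variations

*Proof of Lemma 3.2.* (a) Couple $s_t$ with a stationary reference chain $Y_t$, starting from $s_1\le Y_1$. Use a common uniform variable at each step, with deaths at the bottom of $[0,1]$ and births at the top. If $s_t=Y_t$, the order is preserved by the definition of $\mathcal B$. If $s_t=Y_t-1=s$, the chains cannot swap because $p_s+q_{s+1}\le1$. A larger gap cannot be reversed in one step.

(b) By (4), $q_jN(j)\le p_{j-1}N(j-1)+1$. Equivalently, $N(j)/m(j)\le N(j-1)/m(j-1)+D_j$. Hence, for all $i\le s$,
$$\frac{N(s)}{m(s)}\le\frac{N(i)}{m(i)}+\sum_{j=1}^sD_j .$$
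Average over $i\le s$ with weights proportional to $m(i)$, and use $\sum_iN(i)\le T$. $\square$

*Proof of Lemma 3.3.* (a) The ratio $\nu/m$ is non-increasing, so $\nu\le_{st}m$. Averaging (5) under $\nu$ forces $g$ to be the gain, which lies in $[0,V_0]$. The equations for $s\ge1$ then give (6) by backward induction. The equation at $0$ follows from the average, since $\nu(0)>0$.

The product in (6) is at most $m(s)/m(j)$. By (2), the right side of (6) is a difference of two numbers in $[0,V_j/m(j)]$. Hence $|y(j)|\le\Delta_j$.

(b) For a cost, the difference is at most $\xi c_j\bar m(j)\le\xi V_j$. For a birth or death probability, label the chains so that $\nu'$ is obtained from $\nu$ by multiplying the weights of all states $s\ge j$ by some $r\in[1-\xi,1]$ and renormalizing. Then
$$g'-g=(1-r)\Big(g'\sum_{s\ge j}\nu(s)-\sum_{s\ge j}\nu(s)c(s)\Big).$$
Both terms in the last bracket lie in $[0,V_j]$, by $\nu\le_{st}m$ and (2). $\square$

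### C.2 The optimistic equation

**Lemma C.1.** System (9) has a unique solution. It satisfies $0\le g_t\le V_0$, $|y_t(j)|\le\Delta_j$ and
$$\sum_t\big(y_{t+1}(j)-y_t(j)\big)^+\le3\Delta_j .$$

*Proof.* The map $\beta_{s,a}(v):=\underline pv^+-\overline pv^-$ is non-decreasing and $p_s$-Lipschitz; take $\beta_{L,a}=0$. For $s\ge1$, the map $\varphi_{s,a}(v):=\overline qv^+-\underline qv^-$ is an increasing bijection of $\mathbb R$ with a $1/q_s$-Lipschitz inverse. For given $g$, the equations at $s=L,\dots,1$ say that $y(s)=Y_s(g)$, where $Y_{L+1}=0$ and
$$Y_s(g):=\min_a\varphi_{s,a}^{-1}\big(\underline c(s,a)-g+\beta_{s,a}(Y_{s+1}(g))\big).$$
The numbers $\ell_s:=\bar m(s)D_s$ satisfy $q_s\ell_s=1+p_s\ell_{s+1}$. So, by induction, $Y_s$ is non-increasing and $\ell_s$-Lipschitz. The equation at $0$ is
$$g=\min_a\{\underline c(0,a)+\beta_{0,a}(Y_1(g))\}.$$
Its right side is continuous and non-increasing in $g$, so it has a unique root.

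Choose the minimizing actions and the estimates selected by the signs of $y_t$. Then (9) becomes (5), on $\{0,\dots,L\}$, for an admissible chain with $p(L)=0$. These equations do not involve the states above $L$, so Lemma 3.3(a) gives the first two bounds.

As $t$ grows, $\underline c$, $\beta_{s,a}$ and $\varphi_{s,a}^{-1}$ can only increase pointwise. The same then holds for the functions $Y_s$ and for the root $g_t$. Therefore
$$y_{t+1}(j)\ge y_t(j)-\ell_j(g_{t+1}-g_t).$$
So $y_t(j)+\ell_jg_t$ is non-decreasing in $t$. By (2), it lies in $[-\Delta_j,2\Delta_j]$. Its increments dominate those of $y_t(j)$, which proves the last bound. $\square$

### C.3 The confidence sets

**Lemma C.2.** Consider i.i.d. observations in $[0,1]$ with mean $x$, and the sets $I_n$ of (8) with $\varepsilon=\varepsilon_j\le1$. Let $\xi$ be the least number in $[0,1]$ such that $\max I_n\ge(1-\xi)x$ and $(1-\xi)\min I_n\le x$ for all $n\ge0$. Let $e_n:=\max_{x'\in I_n}|x'-x|$. Then:

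(a) $\mathbb E\xi\lesssim\varepsilon$;

(b) for every $\kappa>0$ with $\kappa\ge x$, $\ \mathbb E\sum_{n\ge0}\big(\min\{\kappa,e_n\}-\varepsilon\kappa\big)^+\lesssim1/\varepsilon$.

*Proof.* Put $b:=\varepsilon^{-1/2}\ge1$ and $Z_n:=|X_n-nx|$. We have $\mathbb EZ_n^2\le nx$ and $\mathbb EZ_n^4\le nx+3(nx)^2$.

(a) If $x=0$, then $\xi=0$, so assume $x>0$. An index $n$ with $x\in I_n$ puts no constraint on $\xi$. For any other index, $Z_n>b(1+nx)^{1/4}\ge1$. As $X_n/n\in I_n$, both constraints for that index hold with the value $\min\{1,Z_n/(nx)\}$, which is at most $2Z_n/(1+nx)$.

Let $Z_k^*:=\max\{Z_n:1+nx<2^{k+1}\}$. Doob's inequality gives $\mathbb E(Z_k^*)^4\lesssim4^k$. Grouping the indices with $2^k\le1+nx<2^{k+1}$,
$$\mathbb E\xi\le\sum_{k\ge0}2^{1-k}\,\mathbb E\big[Z_k^*\mathbf 1\{Z_k^*>b2^{k/4}\}\big]\lesssim\sum_{k\ge0}\min\{2^{-k/2},\ \varepsilon^{3/2}2^{k/4}\}\lesssim\varepsilon .$$
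For the last step, split the sum at $2^k=\varepsilon^{-2}$.

(b) The term $n=0$ is at most $1$. For $n\ge1$, the number $d:=ne_n$ satisfies $d\le Z_n+b(1+nx+d)^{1/4}$. Young's inequality gives $bd^{1/4}\le\frac14d+\frac34b^{4/3}$, so
$$d\le2Z_n+2b(n\kappa)^{1/4}+3b^{4/3}.$$
Set $\omega:=\varepsilon^2n\kappa$ and $\zeta_n:=2Z_n/(\varepsilon n\kappa)$. Divide by $n\kappa$ and apply $\min\{1,v\}\le v^{3/4}$ to the last term. This gives $\min\{\kappa,e_n\}\le\varepsilon\kappa(\zeta_n+5\omega^{-3/4})$. The $n$-th summand is therefore at most
$$\varepsilon\kappa\big[(\zeta_n-\tfrac12)^++(5\omega^{-3/4}-\tfrac12)^+\big].$$
We have $\mathbb E\zeta_n\le2\omega^{-1/2}$, and $\mathbb E\zeta_n^4\le64\omega^{-2}$ when $\omega\ge1$. So the mean of the summand is $\lesssim\varepsilon\kappa f(\omega)$, where $f(\omega):=\min\{\omega^{-3/4},\omega^{-2}\}$. Since $f$ is decreasing and integrable, $\sum_{n\ge1}f(\varepsilon^2\kappa n)\lesssim1/(\varepsilon^2\kappa)$. $\square$

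### C.4 Proof of Corollary 4.2

We use Theorem 4.1 and the bound $\Phi(T)\le\min\{TV_0,\Lambda\sqrt{AT}\}$.

(a) Let $n=S-1$ and $\bar c=(w_{\max}+C\lambda)/U$. Condition (1) holds because $\lambda\le n\mu$. The measure $m$ is binomial with parameters $n$ and $\rho/(n+\rho)$. Its mean lies in $[\rho/2,\rho]$, and
$$m(0)=(1+\rho/n)^{-n}\le\min\{1/2,\ e^{1/2-\rho}\}.$$
Thus $\bar c/2\le V_1\le V_0\le\bar c$ and $D_1\gtrsim Ue^\rho/\lambda$. The lower bound follows from $\Phi(T)\ge V_1\min\{T,\sqrt{D_1AT}\}$.

For the upper bound, $m(s+1)/m(s)\le\rho/(s+1)$ and $c_s\le\bar c(1+s/\rho)$. So, for $j\ge1$,
$$\Delta_j\le\frac{U\bar c}{j\mu}\sum_{k\ge0}\frac{\rho^kj!}{(j+k)!}\Big(1+\frac{j+k}\rho\Big)\le\frac{2U\bar c}\lambda\sum_{k\ge0}\frac{\rho^k(j-1)!}{(j-1+k)!}\le\frac{2U\bar c}\lambda e^\rho. \tag{20}$$
For $j\ge3$, the last series is at most $2e^\rho/\rho^2$.

For $s\ge2\rho$, we have $m(s+1)c_{s+1}\le\frac12m(s)c_s$. Hence $V_{j+1}\le V_j/2$ for $j\ge2\rho$, and $\sum_j\sqrt{V_j}\lesssim\rho\sqrt{\bar c}$. It follows that
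$$\Lambda=V_0+\sum_{j\ge1}\sqrt{V_j\Delta_j}\lesssim\bar c\sqrt{Ue^\rho/\lambda}.$$

(b) With $n=1/(1-\rho)$, we have $m(s)\asymp\rho^s/n$, $V_j\lesssim\rho^j$, and $D_j\asymp n\rho^{-j}$ for $j\geq1$. So $\Lambda\lesssim n^{3/2}$. Conversely, the states $n/2\le s<n$ have total mass $\gtrsim1$, and each has $\sum_{j\le s}\sqrt{D_j}\gtrsim n^{3/2}$.

(c) Here $p_s\le1/3$, so (1) holds. Up to factors depending on $\alpha$, $D_j$ is $(j+1)^\alpha$, and $\Phi(T)$ is
$$\sum_{k=1}^Sk^{-\alpha}\min\{T,\ k^{1+\alpha/2}\sqrt{AT}\}.$$
Splitting the sum at $k=(T/A)^{1/(\alpha+2)}$ gives the three cases. $\square$

### C.5 Proof of Proposition 4.4

Let $\delta=T^{-2/3}$. The first reference chain has $p_0=q_1=1/3$, so $\Phi(T)\lesssim\sqrt T$. The second has $p_0=\delta$ and $q_1=\delta/3$, so $\Phi(T)\lesssim T^{5/6}$.

Take one MDP in each class, started at $0$ and with the death probability of its reference chain. In both, state $1$ costs nothing. At state $0$, action $0$ costs $1/2$ and causes no birth, while action $1$ costs $1$. The birth probability of action $1$ is $0$ in the first MDP and $\delta$ in the second. The optimal gains are $1/2$ and $1/4$.

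Suppose that the expected regret in the first MDP is at most $T^{2/3}/8$. Then action $1$ is played there at most $1/(4\delta)$ times on average. Couple the two runs until the first birth. The second run stays at $0$ with probability at least $3/4$, so its expected regret is at least $3T/8-T/4=T/8$. In either case, the expected regret on one of the two classes is $\gtrsim T^{1/6}\Phi(T)$. $\square$
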